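# Credible Bands for Bayesian CART Need No Inflation When the Splits Are Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest simultaneous band offered by a tree posterior is the supremum-norm ball around the posterior mean that holds a given share of the posterior mass. Castillo and Ročková left its frequentist validity open. We show that, in Gaussian white noise on $[0,1]$, the answer depends on whether the split points can move. Under their dyadic prior the band fails even for a straight line. With a Poisson number of uniformly placed splits and Gaussian heights, it covers every non-constant, continuous, piecewise $C^1$ function with probability tending to one. Its width is of order $(\log n/n)^{1/3}$. No blow-up factor is used, and the prior depends on neither the truth nor the sample size. If the Poisson mean decreases like a suitable power of $n$, the band covers every non-constant Lipschitz function and almost every Brownian path, adapting its width to each. With a constant inflation it is honest under self-similarity, at the exact minimax width.

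## 1. Introduction

Bayesian CART [5, 7] and its ensemble version BART [6] are valued in large part because they report their own uncertainty. The obvious way to display it is a band of constant width around the posterior mean, just wide enough to contain 95% of the sampled curves. We call this the *plain credible band*, and we ask whether it contains the true curve.

Castillo and Ročková [4] obtained adaptive confidence bands from a tree posterior, but these are not the plain band. Their splits sit at dyadic midpoints, and the radius is read off a median tree and multiplied by a factor $v_n\gg\sqrt{\log n}$. They name the plain band as a natural candidate with no known guarantee (their Section 3.2). They also ask how far their balancing condition on non-dyadic splits can be relaxed (their Section 4).

Later bands for tree priors [3, 15] also use an enlarged radius. For other priors, coverage has been obtained by undersmoothing [20], by inflating the credible set [17, 18], by intersecting it with another set [14], or by choosing the resolution with Lepski's method [21].

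We remove all restrictions on the splits and prove that the plain band then covers. The bias is not negligible here: the error of the posterior mean and the credible radius have the same order. Coverage is therefore a question about leading constants, and we bound both explicitly. We also show that the conclusion is false for the dyadic prior of [4].

The mechanism is easy to describe. A staircase fitted to a slope misses it by about half a step. If the position of a step is uncertain, however slightly, some draws jump before the posterior mean does, and there they differ from it by a whole step. Uncertainty about *where* to split thus widens the band by more than the bias. Dyadic splits suppress this uncertainty.

We work in the white noise model
$$dX(t)=f_0(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1].\tag{1}$$
Our comparisons of grown and pruned partitions follow the idea of [4]. The local limit of the posterior is governed by the Potts functional of jump-penalized least squares [2]. To find favourable locations we use the shift argument behind functional versions of Lévy's modulus of continuity [13].

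Section 2 defines the prior and the band. Section 3 states the results, and Section 4 discusses their limits. Theorems 1 and 2 are proved in Section 5, and the remaining results in Section 6.

*Notation.* For an interval $I$ of length $|I|$, write $X(I)=\int_I dX$, $\bar X_I=X(I)/|I|$ and $\bar f_I=|I|^{-1}\int_I f_0$. The ball $\mathcal H^\alpha_M$ consists of the functions with $\|f\|_\infty\le M$ and $|f(x)-f(x')|\le M|x-x'|^\alpha$. The symbols $o_P$ and $O_P$ refer to $P_{f_0}$, and $C$ may change from line to line.

## 2. Trees with Free Splits

### 2.1. The prior

**Definition 1 (Free-split prior).** Fix $\nu>0$ and $c\ge0$, and set $\nu_n=\nu n^{-c}$. Draw a Poisson$(\nu_n)$ number of independent uniform points of $(0,1)$, forming the split set $S$. On the cells $I$ into which $S$ divides $[0,1]$, let $f$ take independent $\mathcal N(0,1)$ values $\mu_I$.

All binary trees carrying these splits in left-to-right order give the same partition, so the topology need not be specified. This is a free-split version of the conditionally uniform prior of [7], which is considered in [4, Extension 2] with Poisson parameter $n^{-c}$. For $c=0$ it does not depend on $n$. The partition is then a one-dimensional Mondrian process [16], and the prior is the continuous form of a standard change-point prior [1, 19].

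### 2.2. The posterior and its band

Put $\Lambda_I(\mu)=\exp\{n\mu X(I)-n\mu^2|I|/2\}$. Its integral against $\mathcal N(0,1)$ is
$$m(I)=(1+n|I|)^{-1/2}\exp\Big\{\frac{n^2X(I)^2}{2(1+n|I|)}\Big\}.$$
With respect to Lebesgue measure on ordered tuples of each length, the posterior density of $S$ is proportional to its *weight*
$$\nu_n^{|S|}\prod_I m(I).\tag{2}$$
Given $S$, the heights are independent $\mathcal N(\hat\mu_I,(1+n|I|)^{-1})$, where $\hat\mu_I=nX(I)/(1+n|I|)$. Let $f_S=\sum_I\hat\mu_I\mathbb 1_I$, so that the posterior mean is $\hat f=E[f_S\mid X]$.

**Definition 2 (Plain credible band).** For $\gamma\in(0,1)$, let $R_n$ be the smallest number with $\Pi[\|f-\hat f\|_\infty\le R_n\mid X]\ge1-\gamma$. Set
$$\mathcal C_n=\{f:\|f-\hat f\|_\infty\le R_n\}.$$

## 3. Inference with Free-Split Bayesian CART

### 3.1. Coverage without inflation

Both main theorems assert that, for a rate $\varepsilon_n$ and constants $D<J$,
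$$\|\hat f-f_0\|_\infty\le(D+o_P(1))\,\varepsilon_n,\qquad (J-o_P(1))\,\varepsilon_n\le R_n=O_P(\varepsilon_n).\tag{3}$$
We call $f_0$ piecewise $C^1$ if $[0,1]$ is a finite union of closed intervals on each of which $f_0$ is $C^1$.

**Theorem 1.** *Let $f_0$ have Lipschitz constant $s=\|f_0'\|_\infty\in(0,\infty)$. Assume that either (a) $c\ge0$ and $f_0$ is piecewise $C^1$, or (b) $c\ge1$. Put $r=(3c+2)^{-1/2}$. Then, for every $\gamma\in(0,1)$, (3) holds with*
$$\varepsilon_n=\Big\{\frac{(2c+4/3)\,s\log n}{n}\Big\}^{1/3},\qquad D=\tfrac32(1+r)^{2/3},\qquad J=6^{1/3}\{1+(2r^2)^{2/3}\}^{1/2}.$$
*Moreover $D\le0.86\,J$, and therefore*
$$P_{f_0}(f_0\in\mathcal C_n)\to1.$$
*If $f_0$ is constant, the coverage tends to $1-\gamma$ for every $c\ge0$.*

For the untuned prior $c=0$, the error is asymptotically at most $2.36\,(s\log n/n)^{1/3}$. The radius is at least $2\sqrt2\,(s\log n/n)^{1/3}$. The order $(\log n/n)^{1/3}$ is the minimax supremum-norm rate for Lipschitz functions.

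The convergence in (a) is uniform over $C^1$ functions with $\|f_0\|_\infty\le M$, $1/M\le s\le M$ and a common modulus of continuity for $f_0'$.

One might suspect that coverage arises only because the truth is as smooth as step functions can exploit. The next result shows that it persists for rough functions.

**Theorem 2.** *Let $c\ge7/4$ and $r=(2c+3/2)^{-1/2}$. For almost every path $f_0$ of standard Brownian motion and every $\gamma\in(0,1)$, (3) holds with*
$$\varepsilon_n=\Big\{\frac{(2c+3/2)\log^2n}{n}\Big\}^{1/4},\qquad D=2\cdot3^{-1/4}\sqrt{1+r}\le1.83,\qquad J=2.$$
*Hence $P_{f_0}(f_0\in\mathcal C_n)\to1$.*

For $c\ge7/4$, one prior and one uninflated band therefore cover at two different regularities, with widths of different polynomial orders.

### 3.2. Honest adaptive bands

No band can adapt and also cover uniformly over entire Hölder balls [12]. As in [4, 10], call $f_0\in\mathcal H_M^\alpha$ *self-similar* if $\|K_jf_0-f_0\|_\infty\ge\epsilon2^{-j\alpha}$ for all $j\ge j_0$. Here $K_j$ averages over dyadic intervals of length $2^{-j}$.

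**Theorem 3.** *Fix $\alpha_1\in(0,1]$, $c\ge0$, $\gamma\in(0,1)$ and positive $M,\epsilon,j_0,\delta_0$. There are constants $C$ and $L$ such that the following hold with probability tending to one, uniformly over $\alpha\in[\alpha_1,1]$ and $f_0\in\mathcal H_M^\alpha$.*

1. *Both $R_n$ and $\|\hat f-f_0\|_\infty$ are at most $C(\log n/n)^{\alpha/(2\alpha+1)}$.*
2. *If $f_0$ is self-similar, then $\|\hat f-f_0\|_\infty\le LR_n$.*
3. *If $c\ge1$, $\gamma<1/2$ and $f_0$ is nondecreasing, then $|\hat f(x)-f_0(x)|\le5R_n$ simultaneously for all $x$ with $f_0(0)+\delta_0\le f_0(x)\le f_0(1)-\delta_0$.*

Part 2 replaces the diverging factor of [4, Theorem 3] by a constant. Part 3 needs no self-similarity and, unlike the bands of [8], the procedure makes no use of monotonicity. Part 1 is a by-product of our analysis. The closest earlier rates are those of [15], for priors that penalize irregular partitions.

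### 3.3. Lower bound: dyadic splits destroy coverage

**Theorem 4.** *Take the dyadic prior of [4, Theorem 1], with split probabilities $\Gamma^{-l}$, $\Gamma>2e^3$, and independent $\mathcal N(0,1)$ Haar coefficients. Centre the plain band at the posterior mean or at the median tree estimator. For $f_0(x)=x$ and every $\gamma\in(0,1)$,*
$$\liminf_{n\to\infty}P_{f_0}(f_0\in\mathcal C_n)=0.$$

## 4. Discussion

Dyadic splitting is usually adopted as a harmless simplification. For uncertainty quantification it changes the answer.

Our results have limits. They concern one covariate, white noise and the Poisson prior, and they do not cover the Galton–Watson prior of [5] with free splits, or forests. For non-constant truths the coverage tends to one, so the band is conservative rather than calibrated. We have not settled the case of arbitrary Lipschitz functions when $c<1$. Finally, the proofs use $\log n\to\infty$ and give no useful bound at moderate sample sizes.

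## 5. Proof of Theorems 1 and 2

We first show that the posterior concentrates on regular partitions (Section 5.2) that are locally almost optimal (Section 5.3). We then bound the error from above (Section 5.4) and the radius from below (Section 5.5).

### 5.1. Preliminaries

Let $h=n^{-\kappa+o(1)}$ with $0<\kappa<1$, and set
$$\rho=\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad\omega(w)=\Big(\frac{\log n}{1+nw}\Big)^{1/2}.$$
In Sections 5.1–5.3 we assume only that
$$\|f_0\|_\infty\le M,\qquad|f_0(x)-f_0(x')|\le M\rho\quad\text{whenever }|x-x'|\le h.\tag{4}$$
Constants there depend on $M,\nu,c$ and a lower bound for $\min(\kappa,1-\kappa)$.

By [9, Theorem 2.1], $\sup_I\{|W(I)|/\sqrt{|I|}-\sqrt{2\log(1/|I|)}\}$ is finite almost surely. We work on the event $\mathcal A$ that this supremum is at most $(\log n)^{1/4}$, whose probability tends to one. On $\mathcal A$ we have $|W(I)|\le C\sqrt{(|I|+1/n)\log n}$, so
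$$|\hat\mu_I-\bar f_I|\le C\omega(|I|)\quad\text{for all }I.\tag{5}$$

Put $m_\theta(I)=m(I)/\Lambda_I(\theta)$. Since $\Lambda_I(\theta)$ is multiplicative in $I$, we may replace $m$ by $m_\theta$ when comparing two partitions of the same interval. We have
$$\log m(I)=\max_\mu\{\log\Lambda_I(\mu)-\mu^2/2\}-\tfrac12\log(1+n|I|),$$
with maximizer $\hat\mu_I=O(\sqrt{\log n})$. Hence, for adjacent $I$ and $I'$,
$$m(I\cup I')\le n^Cm(I)m(I'),\qquad m_\theta(I)\ge e^{-\theta^2/2}(1+n)^{-1/2}.\tag{6}$$
If $|I|\ge\log n/n$, then $\bar X_I=O(1)$ and
$$\log m(I)=\tfrac n2|I|\bar X_I^2-\tfrac12\log(n|I|)+O(1),\qquad\hat\mu_I=\bar X_I+O\big(1/(n|I|)\big).\tag{7}$$

**Lemma 1.** *Fix $B>0$ and $b,\delta\in(0,1)$, and let $w\in[bh,h]$. Let $I\subset I'$ be intervals with $|I|\ge w$, $|I'\setminus I|\le\delta w$ and $|f_0-\theta|\le B\rho$ on $I'$. Then, on $\mathcal A$ and for large $n$,*
$$|\log m_\theta(I')-\log m_\theta(I)|\le C_B\sqrt\delta\,\log n,$$
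*where $C_B$ does not depend on $b$ or $\delta$.*

*Proof.* By (7),
$$\log m_\theta(I)=\max_d\{nd\,(X(I)-\theta|I|)-nd^2|I|/2\}-\tfrac12\log(n|I|)+O(1).$$
For both $I$ and $I'$ the maximizer satisfies $|d|\le C_B\sqrt{\log n/(nw)}$. On each component $U$ of $I'\setminus I$ we have $|X(U)-\theta|U||\le C_B\sqrt{\delta w\log n/n}$. For such $d$, the two expressions in braces differ by at most $C_B\sqrt\delta\log n$. ∎

### 5.2. Posterior probability of irregular partitions

**Proposition 1.** *Under (4), there are constants $b,B>0$ with the following property. Let $\mathcal G$ be the set of* regular *partitions, those whose cells all satisfy $|I|\ge bh$ and $\operatorname{osc}_If_0\le B\rho$. Then, uniformly in $f_0$,*
$$\Pi[\mathcal G^c\mid X]=o_P(1),\qquad E\big[\|f_S-f_0\|_\infty\mathbb 1_{\mathcal G^c}\mid X\big]=o_P(\rho).$$

*Proof. Step 1: oscillation.* Suppose a cell $I$ has $\operatorname{osc}_If_0>B\rho$. For large $B$, (4) shows that $I$ contains a window $V=[jh,(j+5)h]$ on which $f_0-\bar f_I$ has constant sign and modulus at least $(B/2-7M)\rho$.

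Insert a split $p$ in the second fifth of $V$ and a split $q$ in the fourth. By (7) and the analysis-of-variance identity, the weight is multiplied by at least
$$n^{-C}\exp\{\tfrac n2(q-p)(\bar X_{[p,q]}-\bar X_I)^2\}\ge n^{(B/2-C)^2/2-C}.$$
For fixed $V$, the map $(S,p,q)\mapsto S\cup\{p,q\}$ is injective. Integrate over $p,q$ and sum over $V$. For large $B$, the posterior probability of such a cell is at most $n^{-2}$. We fix this $B$.

*Step 2: few splits per window.* Let $V=[v,v']$ have length at most $\delta h$, and put $\theta=f_0(v)$. For $I\subset V$ define
$$\tilde m(I)=2\int_{|\mu-\theta|\le C_0\omega(|I|)}\frac{\Lambda_I(\mu)}{\Lambda_I(\theta)}\,d\mu.$$
By (5), $m_\theta(I)\le\tilde m(I)$ on $\mathcal A$ if $C_0$ is large. These variables are independent for disjoint intervals. The integrand has expectation $\exp\{n(\mu-\theta)\int_I(f_0-\theta)\}\le n^{C\sqrt\delta}$.

Let $\eta=\min(\kappa,1-\kappa)/20$. Fix $\delta$ so small that
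$$E_{f_0}\tilde m(I)\le n^\eta\,\omega(|I|)\tag{8}$$
for large $n$, and that the bound of Lemma 1, with $B+M$ in place of $B$, is at most $\eta\log n$.

Take $|V|=\delta h$ and condition on the splits outside $V$. Let $v_-\le v$ and $v_+\ge v'$ be the nearest of them, or $0$ and $1$ if there are none. Moving an endpoint by $n^{-3}$ changes $\log m$ by $o(1)$ on $\mathcal A$. So the configurations with exactly two splits in $V$, one within $n^{-3}$ of each end, have total weight at least
$$n^{-C}m([v_-,v])\,m(V)\,m([v',v_+]).$$
For any other configuration, use (6) to cut the two outer cells at $v$ and $v'$. The conditional probability of at least $k$ splits in $V$ is then at most
$$n^C\sum_{j\ge k}\nu^j\int\prod_{i=0}^j\tilde m([s_i,s_{i+1}])\,ds_1\cdots ds_j,\qquad v=s_0<\dots<s_{j+1}=v'.$$
By (8), this has expectation at most $n^C\sum_{j\ge k}(\nu hn^\eta\sqrt{\log n})^j$, which is below $n^{-4}$ for large $k$.

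From now on in this proof, count $0$ and $1$ as splits. Let $\mathcal G_0$ be the set of partitions that satisfy the oscillation bound and have at most $k$ splits in every interval of length $\delta h$. After enlarging $k$, we have $\Pi[\mathcal G_0^c\mid X]=O_P(n^{-2})$.

*Step 3: no short cells.* Put $t_j=(\delta/10)^jh$ and $b=(\delta/10)^{k+1}$. Consider the $O(1/h)$ windows $V=[it,(i+3)t]\cap[0,1]$, with $i$ an integer and $t\in\{t_2,\dots,t_{k+1}\}$. Call $V$ *isolated* if no split outside $V$ lies within distance $3t/\delta$ of it.

Let $S\in\mathcal G_0$ have a cell shorter than $bh$, with left end $x$. One of the $k$ sets $\{x':t_{j+1}<|x'-x|\le t_j\}$, $1\le j\le k$, contains no split. The cell therefore lies in an isolated window with $t=t_{j+1}$.

Fix a window $V$ that contains neither $0$ nor $1$. Condition on outside splits that make it isolated and are compatible with $\mathcal G_0$. By Lemma 1, each of $m_\theta([v_-,\tau])$ and $m_\theta([\tau,v_+])$ varies by a factor of at most $n^\eta$ over $\tau\in V$. Compare with the configurations that have exactly one split in $V$. The conditional expectation of $\sum_{I\subset V}\omega(|I|)$, summed over cells, is at most
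$$\frac{n^{2\eta}}{|V|}\sum_{j\ge2}\nu^{j-1}\int_{v<s_1<\dots<s_j<v'}\Big(\sum_{i<j}\omega(s_{i+1}-s_i)\Big)\prod_{i<j}\tilde m([s_i,s_{i+1}])\,ds.$$
We have $\int_0^h\omega^2\le C\log^2n/n$ and $n^\eta\int_0^h\omega\to0$. By (8), the display has expectation at most $Cn^{3\eta}\log^2n/n$. If $V$ contains $0$ or $1$, keep that point fixed and compare with the configuration having no other split in $V$. This gives the same bound.

Let $T(S)=\sum_{|I|<bh}\omega(|I|)$. Summing over windows gives
$$E[T(S)\mathbb 1_{\mathcal G_0}\mid X]=O_P(n^{3\eta}\rho^2\log n)=o_P(\rho).$$
A short cell forces $T(S)\ge\rho/2$, which proves the first claim. By (5), $\|f_S-f_0\|_\infty$ is at most $C\rho+CT(S)$ on $\mathcal G_0$, and at most $C\sqrt{\log n}$ everywhere. This proves the second claim. ∎

A regular partition has at most $1/(bh)$ cells, and each height has posterior variance at most $1/(nbh)$. So, with probability tending to one,
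$$\|\hat f-f_0\|_\infty\le C\rho,\qquad\Pi[\|f-f_0\|_\infty>C\rho\mid X]=o(1),\qquad R_n\le2C\rho.\tag{9}$$

### 5.3. Local optimality

Define the score
$$\Phi(S)=\sum_I\log m(I)+|S|\log(\nu_nh).$$
Let $A\ge1/b$. Say that $S$ is *$A$-optimal at $x$* if $\Phi(S')\le\Phi(S)+A^{-1}\log n$ for every $S'$ that agrees with $S$ outside $[x-Ah,x+Ah]$ and has no cell shorter than $h/A$.

**Lemma 2.** *For fixed $A$, uniformly on $\mathcal A$,*
$$\sup_x\Pi[S\in\mathcal G\text{ and }S\text{ is not }A\text{-optimal at }x\mid X]\to0.$$

*Proof.* Condition on outside splits compatible with $\mathcal G$. Between the nearest two of them, $|f_0-f_0(x)|\le C_A\rho$. Let $\Phi^*$ be the supremum of the scores of the competitors $S'$, and choose one whose score exceeds $\Phi^*-1$. It has $j\le2A^2+1$ splits in the window.

By Lemma 1, moving each of them by at most $\delta h$ changes the score by at most $\log n/(2A)$, provided $\delta=\delta(A)$ is small. Up to a factor common to all configurations, these perturbations have total weight at least $\delta^je^{\Phi^*-1}n^{-1/(2A)}$. The configurations that are not $A$-optimal have total weight at most
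$$\sum_{i\ge0}\frac{(2A)^i}{i!}\,e^{\Phi^*}n^{-1/A}.$$
The ratio tends to zero. ∎

### 5.4. The error of the posterior mean

In Theorem 1 take $\kappa=1/3$ and $h=\varepsilon_n/s$. In Theorem 2 take $\kappa=1/2$ and $h=\varepsilon_n^2/\log n$. Condition (4) holds in both cases, in the second by Lévy's modulus of continuity. With $\lambda=\{c+(1+\kappa)/2\}\log n$, we have
$$nh\varepsilon_n^2=2\lambda,\qquad r^2=\frac{\kappa\log n}{\lambda},\qquad\log\frac1{\nu_nh}+\tfrac12\log(nh)=(1+o(1))\lambda.\tag{10}$$
In particular $\rho\asymp\varepsilon_n$.

**Rescaling.** In this subsection and the next, lengths are measured in units of $h$, heights in units of $\varepsilon_n$ and scores in units of $\lambda$. By (7) and (10), the data contribute $\sum_I|I|\bar X_I^2$ to the score, and each additional cell of bounded length costs $1+o(1)$. Here $o(1)$ tends to zero, uniformly, as first $n\to\infty$ and then $A\to\infty$.

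Let $S\in\mathcal G$ be $A$-optimal at $x$. Let $U\subset[x-A,x+A]$ be a subinterval of a cell $I$, where $U$ and the components of $I\setminus U$ have length at least $1/A$. Making $U$ a separate cell shows that
$$|U|(\bar X_U-\bar X_I)^2\le\begin{cases}1+o(1)&\text{if }I\setminus U\text{ has one component},\\2+r^2/2+o(1)&\text{if it has two}.\end{cases}\tag{11}$$
The term $r^2/2$ allows both components to be long, in which case one $\frac12\log(nh)$ in (10) is replaced by at most $\frac12\log n$.

Next let $I,I'$ be cells of lengths $w\le A$ and $w'$ that meet in $[x-A,x+A]$. Merging them shows that
$$|\bar X_I-\bar X_{I'}|\ge(1/w+1/w')^{1/2}-o(1).\tag{12}$$

**Noise.** On $\mathcal A$, intervals with lengths in $[1/A,2A]$ satisfy
$$|\bar X_U-\bar f_U|\le r|U|^{-1/2}+o(1).\tag{13}$$
With probability tending to one, adjacent intervals with lengths $w,w'$ in this range also satisfy
$$|(\bar X_I-\bar f_I)-(\bar X_{I'}-\bar f_{I'})|\le r(1/w+1/w')^{1/2}+o(1).\tag{14}$$
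Indeed, the difference is Gaussian with variance $(1/w+1/w')/(2\lambda)$. Rounding the three endpoints to a grid of mesh $1/\log n$ changes it by $o(1)$ on $\mathcal A$, and a union bound over the $n^{\kappa+o(1)}$ triples gives (14). Within distance $2A$ of finitely many fixed points, the left side of (13) is $O_P(\lambda^{-1/2})$ uniformly.

**Bias.** If $x'\in U\subset[x'-t,x'+t]$ with $t$ bounded, then
$$|f_0(x')-\bar f_U|\le\beta(t)+o(1),\qquad\beta(t)=\begin{cases}t/2&\text{in Theorem 1},\\\sqrt{t/3}&\text{in Theorem 2}.\end{cases}\tag{15}$$
The first case is immediate. For the second we use the functional Lévy modulus [13]. It states that, almost surely and uniformly over locations, the rescaled increments of $f_0$ on windows of fixed length are within $o(1)$ in supremum norm of $\{\phi:\int\phi'^2\le1\}$. For such $\phi$ and $U=[-t_1,t_2]$, the Cauchy–Schwarz inequality gives
$$(\bar\phi_U-\phi(0))^2\le\frac{t_1^3+t_2^3}{3(t_1+t_2)^2}\le\frac{\max(t_1,t_2)}3.$$

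**Proposition 2.** *In both theorems, $\|\hat f-f_0\|_\infty\le(D+o_P(1))\varepsilon_n$ in the original units.*

*Proof.* By Proposition 1, Lemma 2 and (7), it suffices to prove that $|\bar X_I-f_0(x)|\le D+o(1)$ when $I$ is the cell containing $x$ and $S\in\mathcal G$ is $A$-optimal at $x$.

In both theorems $D=\min_t\{\beta(t)+(1+r)/\sqrt t\}$. Fix the minimizer, which is $t=(1+r)^{2/3}$ and $t=\sqrt3(1+r)$ respectively. Call a cell of length $w$ a *spike* if $\beta(w\wedge t)+r/\sqrt w>D$.

*Step 1: cells that are not spikes.* Let $U=I\cap[x-t,x+t]$, extended to an end of $I$ whenever it comes within $1/A$ of that end. By (13) and (15),
$$|\bar X_I-f_0(x)|\le\beta(|U|\wedge t)+r|U|^{-1/2}+|\bar X_U-\bar X_I|+o(1).$$

- If $I\setminus U$ has one component, then $|U|\ge t$ and (11) gives the bound $D+o(1)$.
- If it has two, then $|U|=2t$. The same bound follows because $r/\sqrt2+\sqrt{1+r^2/4}\le1+r$.
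- If $U=I$, the bound holds unless $I$ is a spike.

The argument applies equally to any point of the closure of a cell within a fixed distance of $x$.

*Step 2: size of a spike.* For a spike put $z=r/\sqrt w$. We claim that
$$z>0.9D,\qquad\beta(w)<0.1D.\tag{16}$$
The definition gives $w<tr^2/(1+r)^2$ and $z>D-\beta(w)$. In Theorem 1, $D=3t/2$ and $r^2\le1/2$, so $\beta(w)<0.06D$ and $w<1/4$. In Theorem 2, $r^2\le1/5$, $z>D/2$ and
$$z\beta(w)=\frac{rD^2}{4(1+r)}<0.078D^2.$$
Hence $\beta(w)<0.156D$, then $z>0.844D$, and finally $\beta(w)<0.1D$. This proves (16). The error on a spike is at most $z+0.1D+o(1)$.

*Step 3: Theorem 1(b) and Theorem 2.* Here $r^2\le1/5$. Suppose $I$ is a spike and let $I'$ be a neighbour. The jump between them is at most the sum of their errors at the common endpoint. If $I'$ is not a spike, (12) gives
$$\sqrt5\,z\le z+1.1D+o(1).$$
If $I'$ is a spike, with corresponding value $z'$, it gives
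$$\sqrt{5/2}\,(z+z')\le z+z'+0.2D+o(1).$$
Both inequalities contradict (16). So $I$ is not a spike.

*Step 4: Theorem 1(a).* Suppose $I=[p,q]$ is a spike with $|\bar X_I-f_0(x)|>D$. If $x$ is within $A$ of $0$, $1$ or a kink of $f_0$, the noise is negligible and the error is at most $\beta(w)+o(1)<D$. Otherwise $f_0$ is within $o(1)$ of a linear function on $[x-A,x+A]$. Changing sign and reflecting if needed, assume that its slope is nonnegative and that $\bar X_I-f_0(x)>D$. Let $I'$ be the right neighbour, of length $w'$.

Suppose first that the jump at $q$ is upward. Then (12) gives
$$\bar X_{I'}-f_0(q)\ge D-w+\max(w^{-1/2},w'^{-1/2})-o(1).$$
If $I'$ is not a spike, this contradicts Step 1, since $w<1/4$. If it is, this contradicts the bound $r/\sqrt{w'}+0.1D+o(1)$, since $w<0.2D$.

Suppose next that the jump is downward. If $w'\le A/2$, then $\bar f_I\le\bar f_{I'}+o(1)$, so (14) contradicts (12) because $r<1$. If $w'>A/2$, apply (11) and (13) to $U=[q,q+A/4]$ to get $\bar X_{I'}\ge f_0(q)-o(1)$. Since $\bar X_I\le f_0(q)+r/\sqrt w+o(1)$, this again contradicts (12). ∎

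### 5.5. The credible radius

We find locations where the noise makes the data look as if they had a jump. There the posterior places a large step whose position is almost, but not exactly, determined.

**Step 1: reference points.** Let $A_n=\log\log n$. We construct points $x_1,\dots,x_N$, not depending on $W$, whose windows of half-length $A_n$ are disjoint and lie inside the domain. They will satisfy $f_0(x_i+u)-f_0(x_i)\to\phi(u)$, locally uniformly in $u$ and uniformly in $i$.

In Theorem 1, assume $\operatorname{ess\,sup}f_0'=s$, changing sign if needed, and take $\phi(u)=u$. In the original units, let $G_j$ be the set of $x\in[u_j,1-u_j]$ such that
$$|f_0(x+u)-f_0(x)-su|\le|u|/j\quad\text{for }|u|\le u_j.$$
Since $f_0$ is differentiable almost everywhere, $G_j$ has positive measure for small $u_j$. Let $j\to\infty$ so slowly that $u_j$ and the measure of $G_j$ exceed $1/\log n$. A maximal separated subset of $G_j$ gives $N=n^{1/3-o(1)}$ points. For the uniform statement over $C^1$ classes, use points within $1/\log n$ of a maximizer of $|f_0'|$.

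In Theorem 2, fix a rational $Y\in(0,1)$ and take $\phi(u)=Y\operatorname{sign}(u)\min(|u|/2,1)$, so that $\int\phi'^2=Y^2$. The Cameron–Martin formula gives, for a symmetric set $\mathcal B$ of paths,
$$P\Big(W-\int_0^\cdot g\in\mathcal B\Big)\ge e^{-\|g\|_2^2/2}P(W\in\mathcal B).\tag{17}$$
The rescaled truth is a Brownian motion divided by $\sqrt{\log n}$. Each of $n^{1/2-o(1)}$ independent windows is therefore within $(\log n)^{-1/4}$ of $\phi$ with probability at least $n^{-Y^2/2}/2$. By the binomial tail bound and the Borel–Cantelli lemma, almost surely $N\ge n^{(1-Y^2)/3}$ for all large $n$.

**Step 2: marked points.** For $a>0$ put
$$y(u)=\operatorname{sign}(u)\max(|\phi(u)|,a),\qquad g=y-\phi.$$
Choose $a$ so that $Ne^{-\lambda\|g\|_2^2}\to\infty$. In Theorem 1, $\|g\|_2^2=2a^3/3$, so any $a$ with $a^3<3r^2/2$ will do. In Theorem 2, any small $a$ will do.

At $x_i$, place the origin at $(x_i,f_0(x_i))$. The rescaled noise is a two-sided Brownian motion divided by $\sqrt{2\lambda}$. Write it as
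$$\int_0^ug+\frac{Z_i(2\lambda u)}{2\lambda}.$$
Call $x_i$ *marked* if $|Z_i(v)|\le K(1+|v|^{2/3})$ for $|v|\le2\lambda A_n$. Here $K$ is a constant for which standard Brownian motion satisfies this bound on $\mathbb R$ with probability at least $1/2$.

By (17), the points are marked independently, each with probability at least $e^{-\lambda\|g\|_2^2}/2$. So the number of marked points tends to infinity in probability. At marked points, $\int_0^udX\to\int_0^uy$ locally uniformly.

**Step 3: the partition at a marked point.** Put $J'=(6^{2/3}+4a^2)^{1/2}$ in Theorem 1 and $J'=2Y$ in Theorem 2. In the latter case take $a$ small enough given $Y$.

**Lemma 3.** *For every $\eta>0$ there is an $A$ such that the following holds on $\mathcal A$ for large $n$. Every $S\in\mathcal G$ that is $A$-optimal at a marked point has a split in $[-\eta,\eta]$. The data means of the cells to its left and right are within $\eta$ of $-J'/2$ and $J'/2$.*

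*Proof.* Otherwise take counterexamples with $A\to\infty$ and $n\to\infty$. Cell lengths are at least $b$ and cell means are locally bounded. Along a subsequence, the splits and cell means therefore converge locally to a split set $S_\infty\subset\mathbb R$ and a step function $F$. It suffices to show that $0\in S_\infty$ and $F(0\pm)=\pm J'/2$.

On a bounded cell, $F$ is the mean of $y$. By (11), $|U|(\bar y_U-F)^2\le3$ for every bounded interval $U$ inside a cell. Thus in Theorem 1 all cells are bounded. In Theorem 2, $F=\pm Y$ on a cell extending to $\pm\infty$. In both cases $S_\infty\ne\emptyset$.

Now $\sum_I|I|\bar X_I^2$ is the maximum of $2\int\tilde F\,dX-\int\tilde F^2$ over functions $\tilde F$ constant on the cells. So optimality passes to the limit in the form
$$\int\{(y-F')^2-(y-F)^2\}+|S'\setminus S_\infty|-|S_\infty\setminus S'|\ge0.\tag{18}$$
This holds for every step function $F'$ with split set $S'\ne\emptyset$ that agrees with $(F,S_\infty)$ outside a compact set. The two outermost affected cells change length by bounded factors, so their logarithmic terms in (7) are negligible. We call squared error plus number of cells the *cost*.

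*The case of Theorem 1.* There is no split $q$ in $(0,a)$. Indeed, if its neighbours are $p<q<p'$, the cost near $q$ is
$$\text{const}-\frac{c_1^2}{q-p}-\frac{c_2^2}{p'-q},$$
where $c_1,c_2$ are the integrals of $y-a$ over the two cells and do not depend on $q$. This is strictly concave unless $c_1=c_2=0$, and in that case deleting $q$ saves $1$. Likewise there is no split in $(-a,0)$.

At a split $q\ge a$, stationarity says that $y(q)=q$ is the midpoint of the two adjacent heights, as in quantization [11]. So all cells in $[a,\infty)$ have a common length $w$. Their cost per unit length, $w^2/12+1/w$, has its unique minimum $e_*$ at $w_*=6^{1/3}$. A stretch of length $\ell$ can be divided into equal cells at cost $e_*\ell+O(1/\ell)$. Hence (18) forces $w=w_*$, and the same holds on $(-\infty,-a]$.

Suppose $0\notin S_\infty$. Then one cell contains $[-a,a]$. Since $\int g=0$ and $\int ug(u)\,du>0$, this cell costs more than it would with $\phi$ in place of $y$. So a long stretch between splits, extending far on both sides of $0$, costs at least $e_*$ times its length.

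Replace its splits by $0,\pm w_*$ and equal cells on either side. Each central cell costs strictly less than $e_*w_*$, because $\max(u,a)$ has smaller variance than $u$ on $[0,w_*]$. The excess cost of the remaining cells tends to zero as the stretch grows. This contradicts (18).

Thus $0\in S_\infty$. The next cell $[0,q]$ has mean $(q^2+a^2)/(2q)$, which equals $q-w_*/2$ by the midpoint condition. Solving shows that this mean is $\frac12(w_*^2+4a^2)^{1/2}=J'/2$. The left side is symmetric.

*The case of Theorem 2.* There is at most one split in $[2,\infty)$, since a second would separate two cells of height $Y$ and could be deleted. The same holds on $(-\infty,-2]$. So $S_\infty$ has $k+1$ points for some $k\ge0$, and $F$ takes at most $k$ values other than $\pm Y$. Taking $F'=Y\operatorname{sign}$ in (18) gives
$$\int(y-F)^2+k\le\int(y-Y\operatorname{sign})^2\le\tfrac43Y^2.\tag{19}$$
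Hence $k\le1$. For every $\mu$,
$$\int_{-2}^2\operatorname{dist}(\phi(u),\{-Y,\mu,Y\})^2\,du\ge Y^2/3.$$
So $k=1$ would give $Y^2/3-O(a)+1\le4Y^2/3$, which is false for small $a$ because $Y<1$. Thus $k=0$. Since $y$ has the sign of $u$, the first inequality in (19) puts the split at $0$. ∎

**Step 4: some step comes early.** Fix a small $\eta<\min(a/8,b/2,J'/8)$ and $k$ marked points. Let $\mathcal E$ be the event that, at each of them, $f$ has exactly one split $\tau_i$ in $[-\eta,\eta]$, with adjacent heights $\mu_i^\pm$ within $2\eta$ of $\pm J'/2$. Given a regular partition, the heights have posterior variance $O(1/\lambda)$. Proposition 1 and Lemmas 2 and 3 therefore give $\Pi[\mathcal E\mid X]\to1$ in probability.

Condition on $\mathcal E$, on all heights and on all other splits. The $\tau_i$ are then independent. The variable $v=2\lambda\tau_i$ has density on $|v|\le2\lambda\eta$ proportional to $\exp\{-(\mu_i^+-\mu_i^-)H_i(v)\}$, where
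$$H_i(v)=(a+o(1))|v|+Z_i(v)-\tfrac12(\mu_i^++\mu_i^-)\,v.$$
At a marked point,
$$\tfrac a2|v|-K(1+|v|^{2/3})\le H_i(v)\le2a|v|+K(1+|v|^{2/3}).$$
So there are $v_0<\infty$ and $p>0$, depending on neither $n$, $k$ nor the conditioning values, such that the conditional probability of $\{v<-v_0\}$ lies in $[p,\eta]$ for large $n$.

Let $\xi_i$ be the point $-v_0/(2\lambda)$ of the $i$th window. With posterior probability at least $1-\eta-o_P(1)$, it lies in the cell to the left of $\tau_i$. Also $|f_S(\xi_i)|\le C$ on $\mathcal G$. Proposition 1 then gives
$$\hat f(\xi_i)\le-J'/2+C\eta+o_P(1),\qquad i\le k,$$
with $C$ independent of $\eta$.

On the other hand, with posterior probability at least $1-(1-p)^k-o_P(1)$, some $\tau_i$ lies to the left of $\xi_i$. In that case $f(\xi_i)\ge J'/2-2\eta$.

Let $k\to\infty$ and then $\eta\to0$. Finally let $J'\uparrow J$, by taking $a^3\uparrow3r^2/2$ or $Y\uparrow1$. In the original units we have shown that, for every $\eta>0$,
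$$\Pi\big[\|f-\hat f\|_\infty\le(J-\eta)\varepsilon_n\mid X\big]=o_P(1).\tag{20}$$

### 5.6. Conclusion

Proposition 2, (20) and (9) give (3). In Theorem 1, Hölder's inequality yields
$$1+r\le(5/4)^{1/4}\{1+(2r^2)^{2/3}\}^{3/4}.$$
Hence $D/J\le\frac32\,6^{-1/3}(5/4)^{1/6}<0.86$. In Theorem 2, $r^2\le1/5$ gives $D\le1.83$.

It remains to treat a constant truth $f_0=\theta$. Now $m_\theta\le\tilde m$ on $\mathcal A$ and $E_{f_0}\tilde m(I)\le C\omega(|I|)$ for all intervals. By (6),
$$E_{f_0}\Big\{\mathbb 1_{\mathcal A}\,E\Big[\mathbb 1_{S\ne\emptyset}\sum_I\omega(|I|)\,\Big|\,X\Big]\Big\}\le C\sqrt n\sum_{j\ge1}C^j\int\Big(\sum_I\omega(|I|)\Big)\prod_I\omega(|I|)\,ds_1\cdots ds_j.$$
One of the $j+1$ cells has length at least $1/(j+1)$. Integrate over the other lengths, using $\int_0^1\omega\le2\sqrt{\log n/n}$ and $\int_0^1\omega^2\le C\log^2n/n$. The right side is $O(n^{-1}\log^{5/2}n)$.

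It follows that $\Pi[S\ne\emptyset\mid X]=o_P(1)$ and, by (5), that $\|\hat f-\hat\mu_{[0,1]}\|_\infty=o_P(n^{-1/2})$. The band is asymptotically the usual interval for a normal mean, and its coverage tends to $1-\gamma$. ∎

## 6. Remaining Proofs

### 6.1. Proof of Theorem 3

Take $h=(\log n/n)^{1/(2\alpha+1)}$. Then (4) holds with $\rho=h^\alpha$, and $\kappa=1/(2\alpha+1)$ stays away from $0$ and $1$. Part 1 is (9).

No fixed point is a split with positive posterior probability, so $\hat f$ is continuous by dominated convergence. Hence **every step function in $\mathcal C_n$ has jumps of size at most $2R_n$.**

*Part 2.* By Proposition 1 and (9), $\mathcal C_n$ contains a step function $f$ with a regular partition and $\|f-f_0\|_\infty\le C\rho$. By self-similarity, $f_0$ oscillates by at least $\epsilon A^{\alpha_1}\rho$ on some dyadic interval with length in $[Ah,2Ah)$. For a large constant $A$, the function $f$ oscillates by at least $\rho$ there, using at most $2A/b+1$ jumps. Thus $2R_n\ge\rho/(2A/b+1)$, and Part 1 completes the argument.

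*Part 3.* Call a split between cells $I,I'$ *weak* if both have length at least $bh$ and
$$n(\bar X_I-\bar X_{I'})^2<2\,(1/|I|+1/|I'|)\log n.$$
By (7), inserting a weak split multiplies the weight by at most $C\nu_nn(nh)^{-1/2}$. Integrating over its position bounds the posterior expected number of weak splits by the same quantity. It tends to zero because $c\ge1$.

Since $1-\gamma>1/2$, some regular $S$ without weak splits has $\Pi[\mathcal C_n\mid S,X]>1/2$. The conditional law is symmetric about $f_S$ and $\mathcal C_n$ is convex, so $f_S\in\mathcal C_n$.

By the oscillation bound, a point $x$ as in the statement is in neither the first nor the last cell. Let $I$ be its cell and $I'$ the next. On $\mathcal A$, because $\kappa<1$ and the split is not weak,
$$|\hat\mu_{I'}-\bar f_{I'}|\le\Big\{\frac{(2\kappa+o(1))\log n}{n|I'|}\Big\}^{1/2}\le|\hat\mu_{I'}-\hat\mu_I|\le2R_n.$$
Monotonicity gives
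$$f_0(x)\le\bar f_{I'}\le\hat\mu_I+4R_n\le\hat f(x)+5R_n.$$
The preceding cell gives the lower bound. ∎

### 6.2. Proof of Theorem 4

Put $\sigma^2=2/3$ and $G=1+\sigma^2\log_2\Gamma>4.5$. For such $G$ there is a $t>0$ with
$$t+\sigma<\sqrt{G-\sigma^2},\qquad2^{3/2}t-\sigma>\sqrt{G+\sigma^2}.\tag{21}$$
The Haar coefficients of $f_0$ at level $l$ have modulus $\theta_l/\sqrt n$, where $\theta_l=\sqrt n\,2^{-3l/2}/4$. Choose sample sizes $n=n_d$, indexed by integers $d\to\infty$, such that $\theta_d\sim t\sqrt{\log n}$. Then $2^d=n^{1/3+o(1)}$.

With probability tending to one, the standardized noise at every level $l$ is at most $z_l=\sqrt{2(l\vee d)\log2}+1$ in modulus. The root is always split. Splitting a leaf $(l,k)$ with $l\ge1$ and observed coefficient $X_{lk}$ multiplies the posterior weight by
$$Q_{lk}\asymp\Gamma^{-l}n^{-1/2}\exp\Big\{\frac{n^2X_{lk}^2}{2(n+1)}\Big\}.$$

For $l\ge d$,
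$$\sum_kQ_{lk}\le C(2/\Gamma)^ln^{-1/2}e^{(\theta_d+z_l)^2/2}.$$
By (21), this bound is at most $n^{-\eta}$ at $l=d$, for some $\eta>0$. From one level to the next, its base-two logarithm changes by at most $2+t/\sigma-\log_2\Gamma+o(1)$. This is less than $-1$, since $1+t/\sigma<(3/2+\log_2\Gamma)^{1/2}$ and $\log_2\Gamma>5.3$.

For $1\le l<d$, the second inequality in (21) gives
$$\sum_kQ_{lk}^{-1}\le C(2\Gamma)^ln^{1/2}e^{-(\theta_{d-1}-z_d)^2/2}\le n^{-\eta}2^{l-d}.$$

Pruning or splitting a given node is an injective operation on trees. So the posterior probability of an internal node at a level $\ge l\ge d$, or of a leaf at a level $\le l<d$, is at most $Cn^{-\eta}2^{-|l-d|}$. The posterior therefore concentrates on the flat tree of depth $d$.

Moreover, $2^{l/2}\max_k|X_{lk}|\le C2^{-d}2^{|l-d|}$ at each of the $O(\log n)$ levels. Both centres are thus within $o(2^{-d})$, in supremum norm, of the histogram of $X$ with $2^d$ equal bins.

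Let $u_n=(2^d\log n/n)^{1/2}$. Given the flat tree, the $2^d$ heights are independent with variance $2^d/(n+1)$, so $R_n=(\sigma+o_P(1))u_n$. The supremum-norm error of the histogram is
$$2^{-d-1}+\max_I|\bar X_I-\bar f_I|=(2t+\sigma+o_P(1))\,u_n.$$
The coverage tends to zero along $n_d$. ∎
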